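# Characterizing sound abstractions: undecidability with overlapping cells and the limits of simulation relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite abstraction is *sound* if every abstract controller, with arbitrary memory, can be turned into a state-feedback controller that reproduces its behavior on the plant. Simulation relations are sufficient conditions for soundness. We prove that no checkable condition is also necessary once cells overlap and the plant is disturbed. The set of sound abstractions is not recursively enumerable, even for the scalar plant $x^+=u+w$ with six fixed intervals as cells. The same holds, with six suitable cells, for smooth actuated plants started at an equilibrium with stabilizable linearization, under small nontrivial additive disturbances. We then locate the boundary of this obstruction. Under a compactness assumption, a new simulation relation characterizes soundness when distinct cells are disjoint or the plant is deterministic. Alternating simulation characterizes the abstractions that remain sound when any decoupled subsystem is added. Finally, for a scalar plant with a two-valued disturbance, the optimal precision of an abstraction cannot be computed within any constant factor, and we determine the exact robustness margin that restores decidability up to a factor two in precision.

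*Keywords:* abstraction; simulation relations; concretization; undecidability.

## 1 Introduction

Abstraction-based control solves a control problem in three steps (Tabuada 2009). The plant $\mathcal S_1$ is replaced by a finite system $\mathcal S_2$, whose states stand for *cells* of the state space. A controller $\mathcal C_2$ is computed for $\mathcal S_2$. It is then *concretized* into a controller $\mathcal C_1$ for the plant. The method is correct for all specifications exactly when every $\mathcal C_2$ can be concretized. We then call the abstraction *sound*.

Soundness is established through a simulation relation. The standard one is the alternating simulation relation (ASR) of Alur et al. (1998), which also has approximate versions (Pola & Tabuada 2009, Huang et al. 2026). Stronger relations give simpler concrete controllers (Reissig et al. 2017, Calbert et al. 2024b). Calbert et al. (2024a) arrange five relations in a hierarchy, with ASR as the weakest, and associate a control architecture with each. Overlapping cells play a central role in their comparison.

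These characterizations fix the architecture. They do not say which abstractions can be concretized at all, and ASR is not necessary for that. For finite systems whose states are compared by equality of labels, the relevant notion is alternating trace containment, which is EXPTIME-complete (Alur et al. 1998). This corresponds to cells that do not overlap. For finite systems without the opposition of control and disturbance, trace distances are computable as well (de Alfaro et al. 2009). One could therefore expect a positive answer to the following question.

> *Is there a simulation relation, or a control architecture, that captures every sound abstraction?*

Our main result (Theorem 1) is that there is none whose validity can be checked. Soundness is undecidable, and sound abstractions admit no system of finite certificates. This holds with full state feedback, for one fixed plant with six states, and for the linear plant $x^+=u+w$ with $w\in[-1,1]$. It also holds for every $C^1$ plant started at an equilibrium with stabilizable linearization and nonzero input matrix, under any small compact additive disturbance set with at least two points (Proposition 1).

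The other results determine what can be characterized.

- We introduce the *rectangle simulation relation*. Under a compactness assumption, it is equivalent to soundness if distinct cells are disjoint or the plant is deterministic (Theorem 2). Over finite plants, any overlap between two distinct cells makes the problem undecidable (Corollary 2).
- An ASR exists if and only if soundness survives the addition of any decoupled subsystem (Theorem 3).
- For bounded semialgebraic $L$-Lipschitz plants and cells of radius $\epsilon$, a disturbance margin $(1+L)\epsilon$ restores decidability, up to a factor two in precision. For a scalar plant with $L=0$ and a two-valued disturbance, no smaller margin does so, and the optimal precision cannot be computed within any constant factor (Theorem 4).

Several ideas are borrowed. Enforcing a computation by comparing neighboring branches of a strategy comes from distributed synthesis and hyperproperties (Peterson & Reif 1979, Pnueli & Rosner 1990, Janin 2007, Finkbeiner et al. 2018). Here the controllers are fully informed and no specification is given; what is new is that overlapping cells alone carry out this comparison. Simulations that use sets of states go back to Lynch & Vaandrager (1995). Recovering a simulation from behavior in all contexts has precedents in Lynch et al. (2007) and Attiya & Enea (2019). The positive half of Theorem 4 uses a grid construction as in Liu (2017).

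**Notation:** $\mathbb N$ contains $0$, and $[a;b]=[a,b]\cap\mathbb Z$. The norm $\|\cdot\|$ is the maximum norm, with closed unit ball $\mathbb B$. A relation is identified with a set-valued map and is applied to sequences pointwise. "Recursively enumerable" is abbreviated r.e. A set is $\Pi_1^0$-complete if it is many-one equivalent to the complement of the halting problem.

## 2 Control framework

**Definition 1.** A *system* is a tuple $\mathcal S=(\mathcal X,\mathcal X^0,\mathcal U,F)$, with nonempty sets of states $\mathcal X$, initial states $\mathcal X^0\subseteq\mathcal X$ and inputs $\mathcal U$, and a transition map $F:\mathcal X\times\mathcal U\to2^{\mathcal X}\setminus\{\varnothing\}$. It is *finite* if $\mathcal X$ and $\mathcal U$ are finite, and *deterministic* if every $F(x,u)$ is a singleton. △

Non-blocking systems with unavailable inputs are covered by letting each unavailable input act as an available one.

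**Definition 2.** A *controller* $\mathcal C$ maps nonempty finite sequences of states to inputs. For $Y\subseteq\mathcal X$, the set $\mathcal B(\mathcal C\times\mathcal S,Y)$ consists of the infinite sequences satisfying
$$x(0)\in Y,\qquad x(k+1)\in F\big(x(k),\mathcal C(x(0),\dots,x(k))\big).$$
The *behavior* is $\mathcal B(\mathcal C\times\mathcal S)=\mathcal B(\mathcal C\times\mathcal S,\mathcal X^0)$. Finite prefixes of its elements are *closed-loop paths*. The controller *solves* $(\mathcal S,\Sigma)$, for $\Sigma\subseteq\mathcal X^{\mathbb N}$, if the behavior is contained in $\Sigma$. △

Non-blocking set-valued controllers solve the same problems, since resolving their choices only shrinks the behavior.

**Definition 3.** A set $Z\subseteq\mathcal X$ is *forceable from* $Y$ if every $x\in Y$ has an input $u$ with $F(x,u)\subseteq Z$. It is *avoidable from* $Y$ if no $x\in Y$ has such an input. △

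## 3 Characterization of sound abstractions

### 3.1 Abstraction-based control

Throughout, $\mathcal S_i=(\mathcal X_i,\mathcal X_i^0,\mathcal U_i,F_i)$, the abstraction $\mathcal S_2$ is finite, and $R\subseteq\mathcal X_1\times\mathcal X_2$. The *cell* of $q\in\mathcal X_2$ is $[q]=R^{-1}(q)$. Several abstract states may share a cell. The cells are *non-overlapping* if any two are equal or disjoint. An abstract sequence *matches* a concrete one if $x(k)\in[q(k)]$ at all times considered.

**Definition 4.** The abstraction $(\mathcal S_2,R)$ is *sound* for $\mathcal S_1$ if for every controller $\mathcal C_2$ there is a controller $\mathcal C_1$ such that
$$\mathcal B(\mathcal C_1\times\mathcal S_1)\subseteq R^{-1}\big(\mathcal B(\mathcal C_2\times\mathcal S_2)\big).\tag{1}$$
△

Inclusion (1) is the reproducibility condition of Calbert et al. (2024a). An abstraction is sound if and only if solvability of $(\mathcal S_2,\Sigma_2)$ implies solvability of $(\mathcal S_1,\Sigma_1)$ whenever $R^{-1}(\Sigma_2)\subseteq\Sigma_1$. One direction is immediate. For the other, take $\Sigma_2=\mathcal B(\mathcal C_2\times\mathcal S_2)$ and $\Sigma_1=R^{-1}(\Sigma_2)$.

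To rule out all simulation relations at once, we use a very weak requirement.

**Definition 5.** A *checkable criterion* is an r.e. set of finite triples $(\mathcal S_1,\mathcal S_2,R)$. △

Every condition written with quantifiers over states, inputs, or sets of these is checkable. So is the existence of an interface with finite memory of unspecified size that satisfies such a condition.

### 3.2 Key relations

**Definition 6.** A relation $R'\subseteq\mathcal X_1\times\mathcal X_2$ is an *alternating simulation relation* if every $x\in\mathcal X_1^0$ is related to some $q\in\mathcal X_2^0$, and
$$\forall(x,q)\in R'\ \ \forall u_2\ \ \exists u_1\ \ \forall x^+\in F_1(x,u_1)\ \ \exists q^+\in F_2(q,u_2):\ (x^+,q^+)\in R'.$$
△

If $R$ contains an ASR, the abstraction is sound (Tabuada 2009, Proposition 8.7). The concrete controller stores a matching abstract path, obtains $u_2$ from $\mathcal C_2$, applies $u_1$, and appends $q^+$.

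The next relation replaces pairs of states by pairs of sets.

**Definition 7.** A *rectangle* is a pair $(Y,Q)$ with $\varnothing\ne Y\times Q\subseteq R$. A family $\mathcal R$ of rectangles is a *rectangle simulation relation* (RSR) if:

(i) for every $x\in\mathcal X_1^0$ there is $Q\subseteq\mathcal X_2^0$ with $(\{x\},Q)\in\mathcal R$;

(ii) whenever $(Y,Q)\in\mathcal R$, $Z$ is avoidable from $Y$ in $\mathcal S_1$, and $Q^+$ is forceable from $Q$ in $\mathcal S_2$, there is $(Y',Q')\in\mathcal R$ with $Y'\cap Z=\varnothing$ and $Q'\subseteq Q^+$. △

An ASR contained in $R$ gives an RSR whose rectangles are pairs of singletons. Larger rectangles allow the concrete controller to anticipate decisions of $\mathcal C_2$ and to postpone its choice of a matching path.

**Example 1.** Let both systems have inputs $i\in\{1,2\}$ and transitions
$$x_0\xrightarrow{\,i\,}a_i\to b_i\to b_i,\qquad q_0\to q\xrightarrow{\,i\,}p_i\to p_i,$$
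with initial states $x_0$ and $q_0$. Let $[q_0]=\{x_0\}$, $[q]=\{a_1,a_2\}$ and $[p_i]=\{b_i\}$. The four rectangles $([p],\{p\})$, $p\in\mathcal X_2$, form an RSR. The abstraction is sound, since the plant can apply at $x_0$ the input that $\mathcal C_2$ will apply at $q$. However, $R$ contains no ASR, because neither $a_i$ can follow both inputs at $q$. △

### 3.3 Main results

Our negative result requires only that the controller can choose among three regions, and that the disturbance has a choice inside one of them.

**Definition 8.** A plant is *rich* if there are pairwise disjoint sets $P_0,P_1,P_2$ and sets $H_0,H_1$ with $\mathcal X_1^0\subseteq P_0=H_0\cup H_1$ such that, from $P_0\cup P_1\cup P_2$, each $P_i$ is forceable and each $H_b$ is avoidable. △

**Example 2.** The plant
$$x(k+1)=u(k)+w(k),\qquad x(0)=0,\tag{2}$$
with $u\in[1,7]$ and $w\in[-1,1]$ is rich: take $P_i=[3i,3i+2]$ and $H_b=[b,b+1]$. Restricting it to $u\in\{1,4,7\}$ and $w\in\{-1,1\}$ gives a rich plant on $\{0,2,3,5,6,8\}$, which we call the *six-state plant*. △

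**Theorem 1.**

1. *Fix a rich plant. Consider the finite abstractions whose cells are among*
$$P_0,\quad P_0\cup P_1,\quad P_1,\quad P_2,\quad H_0,\quad H_1,$$
*each given by the system $\mathcal S_2$ and the index of the cell of each state. The sound ones do not form an r.e. set. If the plant is finite, they form a $\Pi^0_1$-complete set.*
2. *Soundness of finite triples $(\mathcal S_1,\mathcal S_2,R)$ is $\Pi_1^0$-complete even when every concrete state is related to one or two abstract states.*

**Proof.** See Section 5. ■

**Corollary 1.** *Every checkable criterion that implies soundness rejects infinitely many sound abstractions of the six-state plant.*

**Proof.** Otherwise the sound abstractions of that plant would be the union of an r.e. set and a finite set. ■

The next theorem shows that this obstruction needs both overlap and disturbance. It uses the following assumption.

**Assumption 1.** $\mathcal X_1$ is a topological space, $\mathcal U_1$ is compact, the cells are closed, and $\{(x,u)\mid F_1(x,u)\subseteq Z\}$ is closed for every closed $Z$.

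This holds whenever $\mathcal U_1$ is finite, with the discrete topologies. It also holds for $F_1(x,u)=f(x,u,\mathcal W)$ with $f$ continuous, $\mathcal U_1$ compact and closed cells.

**Theorem 2.**

1. *Under Assumption 1, an abstraction that admits an RSR is sound.*
2. *If the cells are non-overlapping or $\mathcal S_1$ is deterministic, every sound abstraction admits an RSR.*
3. *For finite plants, the existence of an RSR is decidable in exponential time.*

**Proof.** See Appendix A. ■

For finite plants and non-overlapping cells, this agrees with the decidability result of Alur et al. (1998).

It remains to say which behavioral property ASR expresses. Given a system $\mathcal D$, let $\mathcal S_i\otimes\mathcal D$ be the decoupled product: its states, initial states, inputs and successor sets are the Cartesian products of those of the factors. Let $R_{\mathcal D}$ relate $(x,d)$ to $(q,d)$ whenever $(x,q)\in R$.

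**Theorem 3.** *For any plant and any finite abstraction, the following are equivalent.*

1. *$R$ contains an ASR.*
2. *For every finite system $\mathcal D$, the abstraction $(\mathcal S_2\otimes\mathcal D,R_{\mathcal D})$ is sound for $\mathcal S_1\otimes\mathcal D$.*

**Proof.** (1)⇒(2). If $R'$ is an ASR, so is $R'_{\mathcal D}$, by copying the input and the successor of $\mathcal D$.

(2)⇒(1). Let $\mathcal M$ be the set of maps $\mathcal X_2\to\mathcal U_2$. Let $\mathcal D$ have states $(\kappa,p)\in\mathcal M\times\mathcal X_2$, all initial, and inputs $p'\in\mathcal X_2$, with successor set $\mathcal M\times\{p'\}$. Let $\mathcal C_2$ apply the input $(\kappa(q),q)$ at the state $(q,\kappa,p)$, and let $\mathcal C_1$ concretize it.

Every abstract closed-loop trajectory has $q(k)=p(k+1)$. Hence every concrete one satisfies
$$p(1)\in\mathcal X_2^0,\qquad (x(k),p(k+1))\in R,\qquad p(k+2)\in F_2\big(p(k+1),\kappa(k)(p(k+1))\big).\tag{3}$$

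A *situation* $\sigma$ is a concrete closed-loop path with its last value of $\kappa$ omitted. Every $\kappa\in\mathcal M$ completes it to a closed-loop path. Write $(u(\sigma,\kappa),p(\sigma,\kappa))$ for the input that $\mathcal C_1$ then applies. Call $q$ *good* for $\sigma$ if for every $u_2$ there is $\kappa$ with $p(\sigma,\kappa)=q$ and $\kappa(q)=u_2$.

Every situation has a good state. Otherwise, for each $q$, let $\kappa^*(q)$ be an input witnessing that $q$ is not good. The map $\kappa^*$ then contradicts this choice at $q=p(\sigma,\kappa^*)$.

Let $R'$ consist of the pairs $(x,q)$ such that $q$ is good for a situation with last plant state $x$. By (3), $R'\subseteq R$ and the initial condition of Definition 6 holds. Let $(x,q)\in R'$, with situation $\sigma$, and let $u_2\in\mathcal U_2$. Choose $\kappa$ as in the definition of a good state, and put $u_1=u(\sigma,\kappa)$. Each $x^+\in F_1(x,u_1)$ leads to a new situation, which has a good state $q^+$. Then $(x^+,q^+)\in R'$, and $q^+\in F_2(q,u_2)$ by (3). ■

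## 4 Properties

This section examines how Theorem 1 depends on the plant, on the overlap and on robustness margins.

### 4.1 Rich plants

**Proposition 1.** *Let $F_1(x,u)=f(x,u)+\mathcal W$ on $\mathbb R^n$, with $\mathcal X_1^0=\{0\}$ and $\mathcal U_1$ a neighborhood of $0$ in $\mathbb R^m$. Suppose that $f$ is $C^1$, $f(0,0)=0$, and the linearization $(A,B)$ at the origin is stabilizable with $B\ne0$. There is $\omega>0$ such that the plant is rich for every compact $\mathcal W\subseteq\omega\mathbb B$ with at least two points.*

**Proof.** Choose a gain $K$ and a norm in which $A+BK$ is a strict contraction. Choose $v$ with $Bv\neq0$, and a basis $\lambda_1,\dots,\lambda_n$ of linear forms with $\lambda_iBv=1$. Put $\varphi(x,s)=f(x,Kx+sv)$.

Take first a small closed ball $\Omega$ around $0$ in this norm, and then a small $s_0>0$. On $\Omega\times[-s_0,s_0]$ the inputs $Kx+sv$ lie in $\mathcal U_1$, the map $\varphi$ takes values in the interior of $\Omega$, and $\lambda_i\partial_s\varphi\ge1/2$. Choose $\omega$ so small that $\varphi+\omega\mathbb B\subseteq\Omega$ on this set, and that each $\lambda_i(\omega\mathbb B)$ has diameter at most $2s_0/9$.

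Some $\lambda_i$ is nonconstant on $\mathcal W$. Rescale it to a form $\lambda$ with $\max\lambda\mathcal W-\min\lambda\mathcal W=2$. For every $x\in\Omega$, the range of $s\mapsto\lambda\varphi(x,s)$ is then an interval of length at least $9$. Put
$$P_i=\{x\in\Omega\mid\lambda x\in[3i,3i+2]+9\mathbb Z\},\qquad H_b=\{x\in\Omega\mid\lambda x\in[b,b+1]+9\mathbb Z\}.$$
The set $P_i$ is forced by choosing $s$ with $\lambda\varphi(x,s)+\min\lambda\mathcal W\in3i+9\mathbb Z$. Every input has two successors whose values under $\lambda$ differ by $2$, so $H_b$ is avoidable. ■

### 4.2 A single overlap

Fix a finite output set $\mathcal O$ and a family $\mathcal K$ of subsets of $\mathcal O$. A *$\mathcal K$-instance* is a finite plant with an output map $\eta:\mathcal X_1\to\mathcal O$, together with an abstraction whose cells have the form $\eta^{-1}(O)$ with $O\in\mathcal K$.

**Corollary 2.** *Soundness of $\mathcal K$-instances is decidable if the members of $\mathcal K$ are pairwise disjoint. Otherwise it is $\Pi_1^0$-complete.*

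**Proof.** The first statement follows from Theorem 2. In the other case there are $O,O'\in\mathcal K$ and outputs $y_0\in O\cap O'$ and $y_1\in O\setminus O'$.

Rename the states of the six-state plant as $[1;6]$, and let $(\mathcal S_2,R)$ be an abstraction of it. Slow both systems down by a counter $j\in[1;6]$ starting at $1$. For $j<6$, only the counter advances. For $j=6$, the system makes an original transition and the counter returns to $1$. The closed-loop behaviors are then the original ones, stretched in time.

Let $\eta(x,j)=y_1$ if $x=j$, and $\eta(x,j)=y_0$ otherwise. Give $(q,j)$ the cell $\eta^{-1}(O)$ if $(j,q)\in R$, and the cell $\eta^{-1}(O')$ otherwise. Then $(x,j)$ lies in the cell of $(q,j)$ for all $j$ if and only if $(x,q)\in R$. The new instance is therefore sound if and only if the original one is. Theorem 1 and Lemma 4 conclude the proof. ■

### 4.3 Precision and robustness

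Robustness margins often restore decidability in control synthesis (Liu 2017). We show that, for soundness, an arbitrarily small margin is not enough.

Let $\mathcal X_1=\mathbb R^n$. A *centered abstraction* is a finite system with a map $c:\mathcal X_2\to\mathbb Q^n$. Put $R_\epsilon=\{(x,q)\mid\|x-c(q)\|\le\epsilon\}$. Let $\mathcal S_1^\delta$ be the plant with initial set $\mathcal X_1^0+\delta\mathbb B$ and transition map $F_1+\delta\mathbb B$. Let $\mathcal V(\delta,\epsilon)$ be the set of centered abstractions for which $(\mathcal S_2,R_\epsilon)$ is sound for $\mathcal S_1^\delta$.

**Definition 9.** For $\delta\ge0$ and $0<\epsilon\le\gamma$, a *$(\delta,\epsilon,\gamma)$-test* is a set $\mathcal T$ with $\mathcal V(\delta,\epsilon)\subseteq\mathcal T\subseteq\mathcal V(0,\gamma)$. △

Thus a test must accept the abstractions that are sound with margin $\delta$ and precision $\epsilon$, and it only has to guarantee precision $\gamma$ without margin.

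**Theorem 4.**

1. *Let $\mathcal X_1^0$, $\mathcal U_1$ and the graph of $F_1$ be semialgebraic over $\mathbb Q$. Suppose that one bounded set contains $\mathcal X_1^0$ and all $F_1(x,u)$, and that $F_1(x,u)\subseteq F_1(x',u)+L\|x-x'\|\mathbb B$ for all $x,x',u$. If $L,\epsilon$ are rational, $\delta\ge(1+L)\epsilon$ and $\gamma\ge2\epsilon$, there is a decidable $(\delta,\epsilon,\gamma)$-test.*
2. *Consider the plant (2) with $u\in[0,21]$ and $w\in\{-1,1\}$. If $0\le\delta<\epsilon\le\gamma<1/2$, no $(\delta,\epsilon,\gamma)$-test is r.e.*

**Proof.** Part (2) is proved in Section 5.4. For (1), compute $\theta\in\mathbb Q^n$ such that no coordinate of any $c(q)-\theta$ is an odd multiple of $\epsilon$. Each cell then contains exactly one point of the lattice $\theta+2\epsilon\mathbb Z^n$.

Let $G$ consist of the lattice points in a box containing the $(1+L)\epsilon$-neighborhood of the bounded set. Define $\mathcal S_G$ on $G$ by
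$$G^0=G\cap(\mathcal X_1^0+\epsilon\mathbb B),\qquad F_G(z,u)=G\cap\big(F_1(z,u)+(1+L)\epsilon\mathbb B\big).$$
Only finitely many maps $F_G(\cdot,u)$ occur, and they can be listed by quantifier elimination. Thus $\mathcal S_G$ is effectively a finite plant, on which the cells are non-overlapping. Accept $\mathcal S_2$ if it is sound for $\mathcal S_G$ with respect to $R_\epsilon$. This is decidable by Theorem 2.

Every initial state and transition of $\mathcal S_G$ is one of $\mathcal S_1^\delta$, so all of $\mathcal V(\delta,\epsilon)$ is accepted. Conversely, $\|x-z\|\le\epsilon$ defines an ASR from $\mathcal S_1$ to $\mathcal S_G$: apply the same input and round the successor to the lattice. Applying (1) twice shows that every accepted abstraction lies in $\mathcal V(0,2\epsilon)$. ■

The plant in part (2) satisfies the assumptions of part (1) with $L=0$. This gives a sharp threshold.

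**Corollary 3.** *For the plant of Theorem 4(2), rational $\epsilon>0$ and $2\epsilon\le\gamma<1/2$, a decidable $(\delta,\epsilon,\gamma)$-test exists if and only if $\delta\ge\epsilon$. Moreover, no algorithm computes the optimal precision $\epsilon^*(\mathcal S_2)=\inf\{\epsilon\mid\mathcal S_2\in\mathcal V(0,\epsilon)\}$ within a constant factor.*

**Proof.** The first statement is Theorem 4. Suppose an algorithm returned a rational $\hat\epsilon\in[\epsilon^*,\beta\epsilon^*]$ for a constant $\beta\ge1$. Then $\hat\epsilon<1/4$ would define a decidable $(0,\frac1{8\beta},\frac14)$-test. ■

## 5 Construction

An abstraction is refuted by two parties: an abstract controller, and a disturbance that leads the plant away from all trajectories of that controller. Each observes only its own system, and overlapping cells leave each uncertain about the history of the other. We build an abstraction in which they succeed only if the abstract controller spells out a halting computation.

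### 5.1 Preliminaries

An *automaton* $\mathcal A$ consists of a finite alphabet $\Gamma$, symbols $\square,\mathsf s,\mathsf h\in\Gamma$, and a rule $\tau:\Gamma^3\to\Gamma$ with $\tau(\square,\square,\square)=\square$. Its configurations are given by $\xi_0(0)=\mathsf s$, $\xi_0(a)=\square$ for $a\ge1$, and
$$\xi_{t+1}(a)=\tau\big(\xi_t(a-1),\xi_t(a),\xi_t(a+1)\big),\quad a\in\mathbb N,\qquad \xi_t(-1)=\square.\tag{4}$$
In particular, $\xi_t(a)=\square$ for $a>t$. We say that $\mathcal A$ *halts* if $\xi_t(0)=\mathsf h$ for some $t$.

A Turing machine on a one-sided blank tape is such an automaton, with its internal state stored in the scanned square. It can be made to return to the first square and erase it before stopping. The set of non-halting automata is therefore $\Pi_1^0$-complete.

### 5.2 The abstract system

Fix an integer $M\ge2$ and a finite set $\mathcal E$, possibly empty. Let $\mathbb Z_{M+1}$ denote the integers modulo $M+1$, and put $\mathcal U_2=\Gamma^2\times\{0,1\}$. List the elements of $\mathbb Z_{M+1}\times\mathcal U_2$ as $(r_j,m_j)$, $j\in[1;J]$. The system $\mathcal S_2^{\mathcal A}$ has three kinds of states:

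- *work states* $(\ell,r,g,o)\in[0;M]\times\mathbb Z_{M+1}\times\Gamma\times\{0,1\}$, where $\ell$ is called the *level*;
- *query states* $(j,b)\in[1;J]\times\{0,1\}$;
- *terminal states*, namely $\alpha_0$, $\alpha_1$ and the elements of $\mathcal E$.

The only initial state is the work state $q_0=(0,0,\mathsf s,1)$.

At a work state $(\ell,r,g,o)$, an input $(g_1,g_2,e)$ is *admissible* if
$$o=1\ \Rightarrow\ g_1=g_2=\square,\qquad\quad(\ell=0\text{ and }e=1)\ \Rightarrow\ g=\mathsf h.\tag{5}$$
Any other input acts as $(\square,\square,0)$, so we may assume that controllers use admissible inputs. The input defines two *claims*,
$$\mu(r)=(g,g_1,e),\qquad\mu(r+1)=(g_1,g_2,e).$$
The successors are:

(a) $(\min(\ell+1,M),\,r+1,\,\tau(g,g_1,g_2),\,o)$, if $e=0$;

(b) $(0,\,0,\,\tau(\square,g,g_1),\,0)$, if $e=0$ and $\ell=0$;

(c) for each $j$ with $r_j\in\{r,r+1\}$, the state $(j,1)$ if $m_j=\mu(r_j)$, and the state $(j,0)$ otherwise;

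(d) all states of $\mathcal E$.

Inputs have no effect at the other states. The successors of $(j,b)$ are the states of $\mathcal E$, together with $(j-1,b)$ if $j>1$ or $\alpha_b$ if $j=1$. The successors of a terminal state are $\alpha_0$ and $\alpha_1$.

Fix a controller $\mathcal C_2$. A closed-loop path on $[0;t]$ made of work states consists of $t-a$ transitions of type (b) followed by $a$ transitions of type (a), for some $a\in[0;t]$. It is determined by $(t,a)$, and we denote it by $\pi(t,a)$ when it exists. Its level at time $k$ is
$$\min\big(M,\max(0,k-t+a)\big).\tag{6}$$
Its last state has $r\equiv a$, and has $o=1$ exactly when $a=t$. We regard the claims $\mu(r)$ and $\mu(r+1)$ made at the end of this path as claims about the *positions* $a$ and $a+1$.

The intended meaning is that $g,g_1,g_2$ are the symbols of $\xi_t$ at positions $a,a+1,a+2$, and that $e=1$ announces halting. Call $\mathcal C_2$ *consistent* if, whenever $\pi(t,a)$ and $\pi(t,a+1)$ both exist, they make the same claim about position $a+1$.

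**Lemma 1.** *If $\mathcal A$ does not halt and $\mathcal C_2$ is consistent, then $\pi(t,a)$ exists for all $0\le a\le t$.*

**Proof.** We show by induction on $t$ that these paths exist and end with the symbols $g^a=\xi_t(a)$. This holds for $t=0$. Let $(g_1^a,g_2^a,e^a)$ be the input applied after $\pi(t,a)$. Consistency gives
$$(g_1^a,g_2^a,e^a)=(g^{a+1},g_1^{a+1},e^{a+1})\quad\text{for }a<t,$$
and (5) gives $g_1^t=g_2^t=\square$. Hence $g_1^a=\xi_t(a+1)$, $g_2^a=\xi_t(a+2)$ and $e^a=e^0$ for all $a\le t$. Since $\xi_t(0)\ne\mathsf h$, condition (5) gives $e^0=0$. By (4), transition (a) produces $\pi(t+1,a+1)$ and transition (b) produces $\pi(t+1,0)$, with the required symbols. ■

### 5.3 Conditions on the cells

Let $\mathcal S_1$ be any plant, and let $R$ relate it to $\mathcal S_2^{\mathcal A}$. Put $E=\bigcup_{q\in\mathcal E}[q]$. Two abstract states, possibly equal, are *adjacent* if both are query states, or if both are work states whose levels differ by at most one.

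In the following conditions, "forceable" and "avoidable" are understood from the union of all cells.

- **(S1)** $\mathcal X_1^0\subseteq[q_0]$.
- **(S2)** $([q]\cap[q'])\cup E$ is forceable for all adjacent $q,q'$.
- **(S3)** $[\alpha_0]\cup[\alpha_1]$ is forceable.
- **(N1)** $[q]\cap[q']=\varnothing$ if $q$ is a work state and $q'$ is a query state, or if $q,q'$ are work states of levels $0$ and $M$.
- **(N2)** $[\alpha_0]\cup E$ and $[\alpha_1]\cup E$ are both avoidable.

**Proposition 2.** *If (S1)–(S3) hold and $\mathcal A$ does not halt, then $(\mathcal S_2^{\mathcal A},R)$ is sound.*

**Proof.** Fix $\mathcal C_2$. We select two abstract closed-loop paths $\boldsymbol q,\boldsymbol q'$ and a time $N\le\infty$.

If $\mathcal C_2$ is consistent, the paths $\pi(t,0)$ exist by Lemma 1 and form one infinite trajectory. Take it as both $\boldsymbol q$ and $\boldsymbol q'$, and let $N=\infty$.

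Otherwise, some $\pi(t,a)$ and $\pi(t,a+1)$ make different claims about position $a+1$. Choose $j$ such that $r_j\equiv a+1$ and $m_j$ is the claim of $\pi(t,a)$ about that position. Put $N=t+j+1$ and
$$\boldsymbol q=\pi(t,a),(j,1),\dots,(1,1),\alpha_1,\qquad\boldsymbol q'=\pi(t,a+1),(j,0),\dots,(1,0),\alpha_0.$$

In both cases, $q(k)$ and $q'(k)$ are adjacent for all $k<N$, by (6). By (S1), both paths match the plant at time $0$. For $1\le k<N$, the controller $\mathcal C_1$ uses (S2) to force
$$x(k)\in([q(k)]\cap[q'(k)])\cup E,$$
and it stops doing so at the first such $k$ with $x(k)\in E$.

If such a $k$ occurs, then $q(0),\dots,q(k-1)$, followed by a state of $\mathcal E$ whose cell contains $x(k)$, is a matching closed-loop path. If none occurs and $N=\infty$, then $\boldsymbol q$ matches forever. If none occurs and $N<\infty$, the controller forces $x(N)\in[\alpha_0]\cup[\alpha_1]$ by (S3), and one of the two paths matches on $[0;N]$.

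Once a matching path has reached a terminal state, the controller forces $[\alpha_0]\cup[\alpha_1]$ forever, and the path extends accordingly. This proves (1). ■

**Proposition 3.** *If (N1) and (N2) hold and $\mathcal A$ halts, then $(\mathcal S_2^{\mathcal A},R)$ is not sound.*

**Proof.** Let $T$ be the first halting time. Put $e_T=1$, and $e_t=0$ for $t<T$. After $\pi(t,a)$, let $\mathcal C_2$ apply
$$\big(\xi_t(a+1),\ \xi_t(a+2),\ e_t\big).$$
By induction using (4), these inputs are admissible, and $\pi(t,a)$ exists exactly for $a\le t\le T$ and ends with $g=\xi_t(a)$. Its claim about a position $p\in\{a,a+1\}$ is
$$\big(\xi_t(p),\ \xi_t(p+1),\ e_t\big),\tag{7}$$
which depends only on $t$ and $p$. Every closed-loop trajectory is in a terminal state at time $T+J+1$.

Fix any $\mathcal C_1$ and any $x(0)\in\mathcal X_1^0$. We construct a concrete closed-loop trajectory. Let $\Pi_k$ be the set of abstract closed-loop paths that match it on $[0;k]$. We maintain the invariant that no path of $\Pi_k$ ends in a terminal state. This holds for $k=0$. If $\Pi_k$ is empty, any continuation preserves it. Otherwise $x(k)$ lies in a cell.

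We claim that $\Pi_k$ cannot contain both a path ending in $(1,0)$ and a path ending in $(1,1)$. Consider two paths of $\Pi_k$ ending in $(1,b)$ and $(1,b')$. By (N1), they visit their last work state at the same time $t$. They therefore extend paths $\pi(t,a)$ and $\pi(t,a')$, say with $a\le a'$, through query states with the same initial index $j=k-t$.

If $a'-a\ge M$, their levels at time $t-a$ are $0$ and $M$ by (6), contrary to (N1). Thus $a'-a<M$. The bits $b,b'$ come from comparing $m_j$ with claims about positions $p\in\{a,a+1\}$ and $p'\in\{a',a'+1\}$. Both positions are congruent to $r_j$ modulo $M+1$, and $|p-p'|\le M$. Hence $p=p'$, and (7) gives $b=b'$. The claim follows.

Consequently, for some $b$, all terminal successors of the paths of $\Pi_k$ lie in $\{\alpha_b\}\cup\mathcal E$. By (N2), the input chosen by $\mathcal C_1$ has a successor $x(k+1)\notin[\alpha_b]\cup E$. This choice preserves the invariant.

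At time $T+J+1$ the invariant forces $\Pi_{T+J+1}=\varnothing$, so (1) fails. ■

The controller $\mathcal C_2$ in this proof has finite memory, and the failure occurs within a finite horizon.

### 5.4 Choice of the cells

**Proof of Theorem 1.** Take $M=2$ and $\mathcal E=\varnothing$.

(1) Give the work states of levels $0,1,2$ the cells $P_0$, $P_0\cup P_1$, $P_1$, respectively. Give all query states the cell $P_2$, and give $\alpha_b$ the cell $H_b$. The five conditions follow from Definition 8.

(2) Let the states of the plant be $\alpha_0$, $\alpha_1$ and all pairs $(q,q')$ of adjacent abstract states, with initial state $(q_0,q_0)$. For each pair, there is an input that leads to this pair from every state. One further input has successor set $\{\alpha_0,\alpha_1\}$. Relate $(q,q')$ to $q$ and to $q'$, and relate $\alpha_b$ to itself. Conditions (S1)–(S3) and (N2) are immediate. Condition (N1) holds because the cells of two distinct states meet only if these states are adjacent.

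In both cases the instance is computable from $\mathcal A$. By Propositions 2 and 3, it is sound if and only if $\mathcal A$ does not halt. For finite plants, membership in $\Pi_1^0$ is Lemma 4. ■

**Proof of Theorem 4(2).** Choose $M\ge2$ with $1/M\le\epsilon-\delta$. Let $\mathcal E$ have $M+2$ states, and assign centers as follows.

| States | Centers |
|---|---|
| work states of level $\ell$ | $\ell/M$ |
| query states | $10$ |
| $\alpha_0$ and $\alpha_1$ | $20$ and $22$ |
| $\mathcal E$ | $2+\ell/M$ for $\ell\in[0;M]$, and $12$ |

Consider $\mathcal S_1^\delta$ with $R_\epsilon$. Condition (S1) holds because $\delta<\epsilon$. The input $1+\ell/M$ leads within $\delta$ of $\ell/M$ or of $2+\ell/M$. In the first case the successor lies in the cells of level $\ell$ and, if $\ell<M$, of level $\ell+1$. In the second case it lies in $E$. Likewise, the input $11$ leads into the query cell or $E$, and the input $21$ leads into $[\alpha_0]\cup[\alpha_1]$. Thus (S2) and (S3) hold. By Proposition 2, $\mathcal S_2^{\mathcal A}\in\mathcal V(\delta,\epsilon)$ if $\mathcal A$ does not halt.

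Now consider $\mathcal S_1$ with $R_\gamma$. Condition (N1) holds because $\gamma<1/2$. Moreover,
$$[\alpha_b]\cup E\subseteq\big([2,3]\cup\{12,\,20+2b\}\big)+[-\gamma,\gamma].$$
This set contains no two points at distance $2$, so (N2) holds. By Proposition 3, $\mathcal S_2^{\mathcal A}\notin\mathcal V(0,\gamma)$ if $\mathcal A$ halts.

Every test therefore contains $\mathcal S_2^{\mathcal A}$ exactly when $\mathcal A$ does not halt, and cannot be r.e. ■

## 6 Conclusion

The hierarchy of simulation relations has no checkable top. With overlapping cells and disturbances, every checkable sufficient condition misses sound abstractions, already for a plant with six states. If either feature is absent, the rectangle simulation relation is exact under Assumption 1. If soundness must survive the addition of decoupled subsystems, alternating simulation is exact.

The negative results quantify over abstract controllers with arbitrary memory, and they use abstractions built for the purpose. They do not affect abstractions that satisfy a known relation by construction.

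Two questions remain open. The first is to classify the plants that are not rich, such as those whose disturbance dominates the input. The second is to find the best computable approximation factor for the optimal precision when the disturbance set is convex.

## A Proof of Theorem 2

For $\mathcal L\subseteq\mathcal X_2^{\mathbb N}$, let $\mathrm{Win}_N(\mathcal L)$ be the set of plant states from which some controller ensures that every trajectory is matched on $[0;N]$ by an element of $\mathcal L$. Define $\mathrm{Win}_\infty(\mathcal L)$ likewise, with matching at all times. Abbreviate
$$\mathrm{Win}_N(\mathcal C_2,Q)=\mathrm{Win}_N\big(\mathcal B(\mathcal C_2\times\mathcal S_2,Q)\big).$$
Call a pair of sets $(Y,Q)$ *inseparable* if $Y$ meets $\mathrm{Win}_\infty(\mathcal C_2,Q)$ for every $\mathcal C_2$. Soundness means that $(\{x\},\mathcal X_2^0)$ is inseparable for every $x\in\mathcal X_1^0$.

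**Lemma 2.** *Suppose that the cells are non-overlapping or that $\mathcal S_1$ is deterministic. For every inseparable pair $(Y,Q)$ there is an inseparable rectangle $(Y',Q')$ with $Y'\subseteq Y$ and $Q'\subseteq Q$.*

**Proof.** Partition $Q$ into classes $Q_i$ of states with the same cell, and let $Y_i$ be the intersection of that cell with $Y$. Suppose that no $(Y_i,Q_i)$ is inseparable, and choose controllers $\mathcal C^i$ with $Y_i\cap\mathrm{Win}_\infty(\mathcal C^i,Q_i)=\varnothing$. Let $\mathcal C_2$ follow $\mathcal C^i$ on the paths starting in $Q_i$. Take $x\in Y\cap\mathrm{Win}_\infty(\mathcal C_2,Q)$, with a corresponding concrete controller.

If the cells are non-overlapping, all matching abstract trajectories start in the unique class $Q_i$ whose cell contains $x$. If the plant is deterministic, there is only one concrete trajectory, and it has a match starting in some $Q_i$. In both cases $x\in Y_i\cap\mathrm{Win}_\infty(\mathcal C^i,Q_i)$, a contradiction. Hence some $(Y_i,Q_i)$ is inseparable. In particular $Y_i\neq\varnothing$, so this pair is a rectangle. ■

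**Proof of (1).** Let $\mathcal R$ be an RSR. We show by induction on $N$ that $Y$ meets $\mathrm{Win}_N(\mathcal C_2,Q)$ for all $(Y,Q)\in\mathcal R$ and all $\mathcal C_2$. For $N=0$, this follows from $\varnothing\ne Y\times Q\subseteq R$.

For the induction step, let $Q^+$ be the set of states reached from $Q$ in one step under $\mathcal C_2$. It is forceable from $Q$. For each $q^+\in Q^+$, choose a closed-loop predecessor $q\in Q$, and let $\mathcal C_2^+$ act from $q^+$ as $\mathcal C_2$ acts after $q,q^+$. Put $Z=\mathrm{Win}_N(\mathcal C_2^+,Q^+)$.

If $Z$ were avoidable from $Y$, Definition 7(ii) would give $(Y',Q')\in\mathcal R$ with $Y'$ disjoint from $Z\supseteq\mathrm{Win}_N(\mathcal C_2^+,Q')$. This contradicts the induction hypothesis. Hence $F_1(x,u)\subseteq Z$ for some $x\in Y$ and some $u$. Since $x$ is related to every state of $Q$, we obtain $x\in\mathrm{Win}_{N+1}(\mathcal C_2,Q)$.

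By Definition 7(i), $\mathcal X_1^0\subseteq\mathrm{Win}_N(\mathcal C_2,\mathcal X_2^0)$ for every $N$. Behaviors are closed in $\mathcal X_2^{\mathbb N}$, so Lemma 3 gives soundness.

**Proof of (2).** Let $\mathcal R$ be the family of inseparable rectangles. Condition (i) follows from soundness and Lemma 2. For (ii), let $(Y,Q)$, $Z$ and $Q^+$ be as in Definition 7. By Lemma 2, it suffices to show that $(\mathcal X_1\setminus Z,Q^+)$ is inseparable.

Given $\mathcal C_2^+$, let $\mathcal C_2$ first force $Q^+$ from $Q$ and then follow $\mathcal C_2^+$. Take $x\in Y\cap\mathrm{Win}_\infty(\mathcal C_2,Q)$, and let $u$ be the first input of a corresponding concrete controller. Then $F_1(x,u)\subseteq\mathrm{Win}_\infty(\mathcal C_2^+,Q^+)$. Since $Z$ is avoidable from $Y$, the set $F_1(x,u)$ contains a state outside $Z$, as required.

**Proof of (3).** Families satisfying (ii) are closed under union. The largest one is obtained from the family of all rectangles by repeatedly deleting those that violate (ii). It then remains to check (i). The number of rectangles and the number of pairs $(Z,Q^+)$ are each at most $2^{|\mathcal X_1|+|\mathcal X_2|}$. ■

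## B Useful results

**Lemma 3.** *Under Assumption 1, $\mathrm{Win}_\infty(\mathcal L)=\bigcap_{N\in\mathbb N}\mathrm{Win}_N(\mathcal L)$ for every $\mathcal L\subseteq\mathcal X_2^{\mathbb N}$ that is closed in the product topology.*

**Proof.** For $Q\subseteq\mathcal X_2$, let $\mathcal L_Q$ consist of the sequences of $\mathcal L$ that start in $Q$, with their first element removed. Then
$$x\in\mathrm{Win}_{N+1}(\mathcal L)\iff\exists u:\ F_1(x,u)\subseteq\mathrm{Win}_N(\mathcal L_{R(x)}).\tag{8}$$
Since $\mathcal L_Q$ increases with $Q$,
$$\mathrm{Win}_{N+1}(\mathcal L)=\bigcup_{Q\subseteq\mathcal X_2}\Big(\bigcap_{q\in Q}[q]\ \cap\ \{x\mid\exists u:\ F_1(x,u)\subseteq\mathrm{Win}_N(\mathcal L_Q)\}\Big).$$
The set $\mathrm{Win}_0(\mathcal L)$ is a finite union of cells, and projection along the compact set $\mathcal U_1$ preserves closedness. By induction, all sets $\mathrm{Win}_N(\cdot)$ are closed.

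Let $x\in\bigcap_N\mathrm{Win}_N(\mathcal L)$. The sets of inputs satisfying (8) are nonempty, closed and decreasing in $N$, so they have a common element. Under this input, every successor lies in $\bigcap_N\mathrm{Win}_N(\mathcal L_{R(x)})$. Repeating this choice defines a controller under which every finite prefix of every trajectory has a match in $\mathcal L$.

For a fixed trajectory, the sets of matches on $[0;N]$ are nonempty, closed and decreasing in the compact set $\mathcal L$. A common element matches at all times, so $x\in\mathrm{Win}_\infty(\mathcal L)$. The reverse inclusion is immediate. ■

**Lemma 4.** *The finite triples $(\mathcal S_1,\mathcal S_2,R)$ that are not sound form an r.e. set.*

**Proof.** By Lemma 3, soundness fails if and only if $\mathcal X_1^0\not\subseteq\mathrm{Win}_N(\mathcal C_2,\mathcal X_2^0)$ for some $N$ and some $\mathcal C_2$. For fixed $N$, only the values of the two controllers on sequences of length at most $N$ matter. This leaves finitely many cases to check. ■
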